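# Optimal quadrature with corrective kernel herding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel herding approximates a probability measure by adding quadrature nodes one at a time. Its corrective variants also re-optimize the weights over the simplex. In experiments they converge much faster than Monte Carlo sampling, but their guarantee in infinite-dimensional spaces has remained $O(n^{-1/2})$. We prove that corrective herding with $n$ nodes has worst-case error $O(n^{-s/d})$ for Matérn kernels of every Sobolev order $s>d/2$, which is the optimal rate. The result holds for doubling targets on the torus and for light-tailed targets on $\mathbb R^d$, including Gaussian mixtures. For the Gaussian kernel on a cube, we prove that a number of nodes polylogarithmic in $1/\epsilon$ suffices for error $\epsilon$. The analysis covers fully corrective Frank–Wolfe, Wolfe's minimum-norm-point algorithm, and blended pairwise conditional gradients with any sparsity factor larger than one.

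## 1 Introduction

Replacing a distribution by a few weighted points is a basic step in Bayesian inference, particle filtering, and data compression. Given a target $\pi$ and a reproducing kernel Hilbert space $\mathcal H$, one looks for a measure $\mu=\sum_{i=1}^n w_i\delta_{x_i}$ with small maximum mean discrepancy

$$
\mathrm{MMD}(\mu,\pi)=\sup_{\|g\|_{\mathcal H}\le 1}\Big|\int g\,d\mu-\int g\,d\pi\Big|.
$$

Many applications need $\mu$ to be a probability measure, so that it can be sampled from and does not amplify errors in the integrand.

Kernel herding [1, 2] constructs such a measure greedily. Bach, Lacoste-Julien and Obozinski [3] identified it with the Frank–Wolfe algorithm and proposed to correct the weights after each new node. The corrected method performed best in their experiments. They also proved that the assumption behind the known fast rates fails for every continuous kernel on a compact domain with infinite-dimensional $\mathcal H$. The guarantee that remains is $O(n^{-1/2})$, which independent sampling already achieves.

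Later experiments made this gap more specific. Fully corrective herding improves particle filters [4]. Tsuji, Tanaka and Pokutta [5] report that a cheaper corrective method matches the optimal quadrature rate for Matérn kernels as a function of the number of nodes. To our knowledge, it has remained open whether corrective herding attains this rate.

### 1.1 Main contributions

We prove that it does. The analysis uses one property of these algorithms: a node is added only if it is better than all existing nodes by a fixed fraction of a duality gap. Table 1 summarizes the results.

**Finite smoothness.** For Matérn kernels of any real order $s>d/2$, the error is $O(n^{-s/d})$, with no logarithmic loss. The main step is a regularity estimate showing that the duality gap controls the error of the kernel mean in the uniform norm. It forces the nodes to be well separated, and a packing argument then bounds their number.

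**Infinite smoothness.** For any continuous kernel on a cube, we bound the error by the accuracy of polynomial approximation in $\mathcal H$. For the Gaussian kernel, this bound decays faster than every power of $n$.

| Domain | Kernel | Target | MMD with $n$ nodes |
|---|---|---|---|
| $\mathbb T^d$ | Matérn or spline, order $s$ | doubling | $O(n^{-s/d})$ |
| $\mathbb R^d$ | Matérn, order $s$ | light-tailed, regular density | $O(n^{-s/d})$ |
| $[-1,1]^d$ | Gaussian | density bounded below | $O(\exp(-c\,n^{1/(d^2+d)}\log n))$ |

*Table 1: Error of corrective herding. The assumptions are given in Theorems 4.1 and 5.1 and Corollary 6.2. The first two rates are optimal by Proposition 3.1.*

## 2 Related works

The $O(1/n)$ rate of [2] for uniform weights requires the mean embedding of the target to lie in the relative interior of the marginal polytope. This is the assumption that [3] rules out in infinite dimensions. Wirth, Kerdreux and Pokutta [6] explain the fast rate of uniform weights in one example of [3], with a uniform target in one dimension. Our results concern corrected weights and hold in every dimension.

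Corrective Frank–Wolfe methods converge linearly on polytopes [7], with constants that degenerate for a continuum of atoms. Exchange methods over measures converge linearly when the solution is sparse and nondegenerate [8]. Here the solution is $\pi$ itself, which is not sparse. Tsuji and Tanaka [9] design sparser herding variants and study optimal simplex weights. We bound the number of nodes selected by the existing algorithms.

More is known when the weights may be negative, as in sequential Bayesian quadrature [10]. The residual is then orthogonal to all selected atoms, and the theory of orthogonal greedy approximation applies [11, 12]. The closest result is the recent preprint [13], which proves optimal convergence of sequential Bayesian quadrature for Sobolev kernels. The simplex constraint destroys this orthogonality, since nodes can become inactive and small weights limit the feasible steps.

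Fast rules with positive weights can be built by other means, including recombination [14], reweighting of a random pool [15], and kernel thinning [16]. Those guarantees do not apply to the nodes chosen by herding.

Our tools have precedents. Separation and packing arguments appear in greedy interpolation [17] and in the study of greedy sequences for singular energies [18]. Local energy estimates are used for kernel interpolation in [19]. Our Lemma A.2 is a Caccioppoli inequality from elliptic regularity, applied to the one-sided bounds supplied by the duality gap.

## 3 Corrective herding

### 3.1 Potentials and the duality gap

Let $k$ be a bounded continuous positive semidefinite kernel on a domain $\Omega$. For a finitely supported probability measure $\mu$, define

$$
U_\mu(x)=\int k(x,y)\,d(\mu-\pi)(y),\qquad
E(\mu)=\mathrm{MMD}^2(\mu,\pi),\qquad
\Gamma(\mu)=\max_{\operatorname{supp}\mu}U_\mu-\inf_\Omega U_\mu .
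$$

The quantity $\Gamma$ is the pairwise Frank–Wolfe gap of [7]. Since $E(\mu)=\|U_\mu\|_{\mathcal H}^2=\int U_\mu\,d(\mu-\pi)$, we have

$$
E(\mu)\le\Gamma(\mu)\le 2\|U_\mu\|_\infty\le C\sqrt{E(\mu)}\le C'. \tag{1}
$$

Throughout, $c,C,C'$ are positive constants that may change between occurrences. They depend only on the dimension, the kernel, the target, and the parameter $\theta$ below.

### 3.2 Algorithms

**Definition 3.1.** Let $\theta\in(0,1]$. A run of *$\theta$-corrective herding* is a sequence of finite sets $X_t\subset\Omega$, with $|X_1|=1$, and probability measures $\mu_t$ supported in $X_t$. Each step satisfies $E(\mu_{t+1})\le E(\mu_t)$. Moreover, either $X_{t+1}\subseteq X_t$, or $X_{t+1}\subseteq X_t\cup\{x\}$ for a point $x$ with

$$
U_{\mu_t}(y)-U_{\mu_t}(x)\ge\theta\,\Gamma(\mu_t)\qquad\text{for all }y\in X_t. \tag{2}
$$

The run stops if $E(\mu_t)=0$.

In the following three examples, the new node $x$ minimizes $U_{\mu_t}$.

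**Example 3.1 (Fully corrective herding [4]).** Set $X_{t+1}=X_t\cup\{x\}$, and let $\mu_{t+1}$ minimize $E$ over probability measures on $X_{t+1}$. The optimality conditions give $\min_{X_t}U_{\mu_t}=\max_{\operatorname{supp}\mu_t}U_{\mu_t}$. Hence (2) holds with $\theta=1$. Here $|X_t|=t$, so our bounds are also bounds in the number of iterations.

**Example 3.2 (Minimum-norm point [20, 3]).** After each major cycle of Wolfe's algorithm, $\mu_t$ minimizes $E$ over the affine hull of its atoms. Thus $U_{\mu_t}$ is constant on $X_t=\operatorname{supp}\mu_t$, and again $\theta=1$.

**Example 3.3 (Blended pairwise conditional gradients [5]).** Let $X_t=\operatorname{supp}\mu_t$ and fix a sparsity factor $K>1$. The algorithm moves weight between two existing nodes by line search, unless

$$
K\Big(\max_{X_t}U_{\mu_t}-\min_{X_t}U_{\mu_t}\Big)<\int U_{\mu_t}\,d\mu_t-\min_\Omega U_{\mu_t}.
$$

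In that case it takes a Frank–Wolfe step toward $\delta_x$, with line search. The right side is at most $\Gamma(\mu_t)$, so (2) holds with $\theta=1-1/K$.

Condition (2) also allows inexact weights and inexact searches for the next node, up to a fraction of the gap.

### 3.3 Matérn kernels

Fix a real number $s>d/2$. The Matérn kernel of order $s$ on $\mathbb R^d$ is the stationary kernel with Fourier transform $(\kappa^2+|\xi|^2)^{-s}$, where $\kappa>0$. Its usual smoothness parameter is $\nu=s-d/2$.

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, we use the same expression for the Fourier coefficients at $\xi\in2\pi\mathbb Z^d$. There we also allow $\kappa=0$, omitting $\xi=0$. This includes the periodic spline kernels of [3].

The benchmark is the following classical lower bound; see [21].

**Proposition 3.1.** *Suppose that $\pi$ has a density bounded below on some cube. For a Matérn kernel of order $s$, every measure $\mu$ of total mass one on $n$ points, even with signed weights, satisfies $\mathrm{MMD}(\mu,\pi)\ge c\,n^{-s/d}$.*

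## 4 Quadrature on the torus

We identify functions and measures on $\mathbb T^d$ with their periodic extensions. The target is *doubling* if $\pi(B(x,2R))\le C\,\pi(B(x,R))$ for all $x$ and all $R>0$. Examples include densities bounded above and below, and the squared trigonometric polynomials used as targets in [3].

**Theorem 4.1.** *Let $k$ be a Matérn kernel of order $s>d/2$ on $\mathbb T^d$, and let $\pi$ be doubling.*

*(a) Every run of $\theta$-corrective herding satisfies, at every time $t$,*
$$
\mathrm{MMD}(\mu_t,\pi)\le C\,|X_t|^{-s/d}.
$$

*(b) Fully corrective herding also satisfies*
$$
\min_{t\le n}\|U_{\mu_t}\|_\infty\le C\,n^{-2s/d}.
$$

The rate in (a) improves with the smoothness of the kernel and is faster than $1/n$ once $s>d$. Part (b) says that some iterate approximates the kernel mean uniformly with twice the exponent given by (a) and the reproducing property.

Both parts rest on an inequality that does not depend on the algorithm.

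**Proposition 4.2.** *Under the assumptions of Theorem 4.1, every finitely supported probability measure satisfies $\|U_\mu\|_\infty\le C\,\Gamma(\mu)$.*

By definition, the gap bounds the potential from below everywhere, but from above only at the nodes. The proposition excludes high peaks between the nodes. The local energy of the potential is controlled by the gap, so a high peak must be wide. There are no nodes under it, and the unmatched target mass there bends the potential by more than the height of the peak allows.

With the peaks excluded, the potential needs a definite distance to rise by $\theta\Gamma$. For a density bounded above and below, this distance has order $\Gamma^{1/(2s)}$. Condition (2) keeps each new node that far from the others, so there is room for only $O(E^{-d/(2s)})$ nodes.

## 5 Quadrature on Euclidean space

A probability measure on $\mathbb R^d$ cannot be doubling. We assume instead that $\pi$ has a positive $C^1$ density $p$ such that, for some $A\ge1$,

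$$
p(x)\le A e^{-|x|/A},\qquad |\nabla\log p(x)|\le A(1+|x|)^A. \tag{3}
$$

Every finite mixture of nondegenerate Gaussians satisfies (3). So does a logistic regression posterior with a Gaussian prior.

**Theorem 5.1.** *Let $k$ be a Matérn kernel of order $s>d/2$ on $\mathbb R^d$, and assume (3). Every run of $\theta$-corrective herding whose new nodes minimize $U_{\mu_t}$ over $\mathbb R^d$ satisfies, at every time $t$,*
$$
\mathrm{MMD}(\mu_t,\pi)\le C\,|X_t|^{-s/d}.
$$

The minimizer exists because $U_{\mu_t}$ has integral zero and vanishes at infinity. The algorithm needs no truncation of the domain. The proof shows that the separation of the nodes scales as $p^{-1/(2s)}$ in the bulk of the target, and that the tails contribute a lower-order term to their number.

## 6 Quadrature with smooth kernels

Now let $\Omega=[-1,1]^d$ and let $k$ be any continuous kernel. Write $\mathcal P_M$ for the polynomials of degree at most $M$ in each variable, and set

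$$
e_M=\sup_{\|g\|_{\mathcal H}\le1}\ \min_{Q\in\mathcal P_M}\|g-Q\|_{L^\infty(\Omega)}.
$$

**Theorem 6.1.** *Suppose that $\pi$ has a density bounded below on $\Omega$. For every run of $\theta$-corrective herding and every integer $M\ge1$,*
$$
|X_t|>C\,M^{d(d+1)}\quad\Longrightarrow\quad \mathrm{MMD}(\mu_t,\pi)\le 8e_M/\theta .
$$

**Corollary 6.2.** *For a Gaussian kernel, under the same assumptions and with $n=|X_t|$,*
$$
\mathrm{MMD}(\mu_t,\pi)\le C\exp\big(-c\,n^{1/(d^2+d)}\log n\big).
$$

In particular, fully corrective herding reaches error $\epsilon$ within $O(\log^{d(d+1)}(1/\epsilon))$ iterations. The standard Frank–Wolfe bound is $O(\epsilon^{-2})$.

## 7 Discussions

Corrective herding attains the best possible quadrature exponent for Matérn kernels while keeping its weights in the simplex. The correction can be partial, since it only has to balance the existing nodes to within a fraction of the duality gap.

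For Wolfe's algorithm and the blended method, our bounds count the nodes of the current rule. They do not bound the number of weight updates, and they do not cover the sparsity factor $K=1$. The constants depend on the dimension, and we do not analyze the cost of finding each new node.

Two questions about sharpness remain. We do not expect the exponent $1/(d^2+d)$ for the Gaussian kernel to be optimal. Also, for the Euclidean Matérn kernel restricted to a cube, we have only the weaker bound of Theorem 6.1. The duality gap gives no control of the potential outside the domain, so the optimal rate there needs an additional boundary estimate.

## Appendix A: Local regularity of the potential

This appendix treats $\mathbb R^d$ and $\mathbb T^d$ together, using periodic extensions for the torus. Set

$$
L=(\kappa^2-\Delta)^s,\qquad \alpha=2s-d,\qquad \beta=\tfrac12\min\{\alpha,1\},\qquad \tau=\tfrac1{2s}<1 .
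$$

Balls are open, $\|\cdot\|_r$ is the norm of $H^r(\mathbb R^d)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We use the Sobolev embedding $H^s\subset C^\beta$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$.

### A.1 Two facts about the operator

Away from the origin, the convolution kernel of $L$ is

$$
\mathcal K(z)=c_s\int_0^\infty e^{-\kappa^2u}(4\pi u)^{-d/2}e^{-|z|^2/(4u)}u^{-1-s}\,du,
\qquad\text{so}\qquad |\mathcal K(z)|\le C|z|^{-d-2s}. \tag{4}
$$

Here $c_s$ is a real constant that vanishes for integer $s$, and the bound is uniform in $\kappa$. Thus $L$ acts on bounded functions by duality and maps $L^\infty\cap H^s_{\rm loc}$ into $H^{-s}_{\rm loc}$. When $Lg$ is a measure, mollification shows that its pairing with a compactly supported $H^s$ function is ordinary integration.

Let $J=L^{1/2}$ and $N(\chi)=\int\langle\xi\rangle^{s+1}\,d|\widehat\chi|(\xi)$. We regard $\widehat\chi$ as a measure, so constant functions are allowed.

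**Lemma A.1.** *For real $v\in H^s$ and real $\chi,\chi'$,*
$$
\Big|\langle L(\chi v),\chi'v\rangle-\int\chi\chi'\,|Jv|^2\Big|\le C\,N(\chi)N(\chi')\,\|v\|_s^{2-\tau}\|v\|_0^{\tau}.
$$
*The same constant works if $\kappa$ is replaced by any number in $[0,\kappa]$.*

*Proof.* The symbol $a(\xi)=(\kappa^2+|\xi|^2)^{s/2}$ satisfies
$$
|a(\xi)-a(\xi')|\le C\langle\xi-\xi'\rangle^{s+1}\langle\xi'\rangle^{s-1/2}.
$$
For $s\ge1$ this follows from the mean value theorem. For $1/2<s<1$ the left side is at most $|\xi-\xi'|^s$. Young's inequality now gives
$$
\|J(\chi v)-\chi Jv\|_0\le CN(\chi)\|v\|_{s-1/2}.
$$
Apply this to both factors of $\langle J(\chi v),J(\chi'v)\rangle$. Conclude using $\|\chi\|_\infty\le CN(\chi)$ and the interpolation inequality $\|v\|_{s-1/2}\le\|v\|_s^{1-\tau}\|v\|_0^\tau$. ∎

### A.2 The local estimate

Fix $\mu$ with $\Gamma=\Gamma(\mu)>0$. Put $b=\max_{\operatorname{supp}\mu}U_\mu$, $f=U_\mu-b$, and $S_0=\|f\|_\infty$. Then

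$$
f\ge-\Gamma,\qquad f\le0\ \text{ on }\operatorname{supp}\mu,\qquad Lf=\mu-\pi-\kappa^{2s}b. \tag{5}
$$

The mean of $f$ on the torus is $-b$, and so is its limit at infinity on $\mathbb R^d$. Together with (1), this gives

$$
|b|\le S_0,\qquad \Gamma\le S_0\le C\sqrt\Gamma. \tag{6}
$$

Define $m(x,R)=R^\alpha\,\pi(B(x,R))$. Call a triple $(x,R,S)$ *admissible* if $0<R\le1$ and

$$
|f(y)|\le S\Big(1+\frac{|y-x|}R\Big)\ \text{ for all }y,\qquad RS_0\le S,\qquad \Gamma\, m(x,R)\le S^2 .
$$

For $S=S_0$, the first two conditions hold automatically.

**Lemma A.2.** *There are a cutoff $\chi_0$, equal to one on $B(0,1/2)$, and a constant $c_0\in(0,1/4]$ such that every admissible triple satisfies the following.*

*(a) $\|\chi_0\,f(x+R\,\cdot)\|_s\le CS$.*

*(b) $|f(y)-f(x)|\le CS\,(|y-x|/R)^\beta$ whenever $|y-x|\le R/2$.*

*(c) If $f(x)=\omega S>0$, then $m(x,c_0\,\omega^{1/\beta}R)\le CS$.*

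*Proof.* Let $g(z)=f(x+Rz)/S$ and $L_R=(\kappa^2R^2-\Delta)^s$. Then $|g(z)|\le1+|z|$. Take a cutoff $\chi$ supported in $B(0,1)$ and write $\tilde\chi(y)=\chi((y-x)/R)$. By (5), (6) and admissibility,

$$
\langle L_Rg,\chi^2g\rangle=\frac{R^\alpha}{S^2}\langle Lf,\tilde\chi^2f\rangle
\le\frac{R^\alpha}{S^2}\Big(\Gamma\,\pi(B(x,R))+CS_0SR^d\Big)\le C. \tag{7}
$$

The last step uses $R^{2s}\le R$.

For $j\ge0$, let $r_j=1-2^{-j-1}$. Choose cutoffs $\chi_j$ equal to one on $B(0,r_j)$ and supported in $B(0,r_j+2^{-j-3})$, with $N(\chi_j)+N(\chi_j^2)\le C^{j+1}$. Put $h_j=\|\chi_jg\|_s$ and $v=\chi_{j+1}g$.

The supports of $\chi_j$ and $g-v$ are at least $2^{-j-3}$ apart. Since $2s>1$, the bound (4) is integrable at infinity against $1+|z|$. Hence (7) yields
$$
\langle L_Rv,\chi_j^2v\rangle=\langle L_Rg,\chi_j^2g\rangle-\langle L_R(g-v),\chi_j^2g\rangle\le C^{j+1}.
$$
Apply Lemma A.1 to the pairs $(1,\chi_j^2)$ and $(\chi_j,\chi_j)$, which have the same product. Since $\|v\|_0\le C$ and $\chi_jv=\chi_jg$, we obtain
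$$
h_j^2\le C\big(\langle L_R(\chi_jv),\chi_jv\rangle+\|\chi_jv\|_0^2\big)\le C^{j+1}\big(1+h_{j+1}^{2-\tau}\big).
$$
Thus $l_j=\log\max\{h_j,1\}$ satisfies
$$
l_j\le C(j+1)+(1-\tau/2)\,l_{j+1}.
$$
Because $g\in H^s_{\rm loc}$, we have $l_j=O(j+1)$, with a constant depending on $g$. The remainder therefore vanishes when we iterate, and
$$
l_0\le C\sum_{j\ge0}(j+1)(1-\tau/2)^j.
$$
This proves (a). Part (b) follows by Sobolev embedding.

For (c), note that $\omega\le1$, and let $r=c_0\omega^{1/\beta}R$. If $c_0$ is small, (b) gives $f>0$ on $B(x,2r)$. By (5), this ball carries no mass of $\mu$. Let $\varphi$ be a fixed cutoff, rescaled to equal one on $B(x,r)$ and to be supported in $B(x,2r)$. Scaling and (4) give
$$
|L\varphi(y)|\le Cr^{-2s}\big(1+|y-x|/r\big)^{-d-2s}.
$$
Also $|f(y)|\le S(1+|y-x|/r)$ and $r^{2s}S_0\le S$. Therefore
$$
\pi(B(x,r))\le\int\varphi\,d\pi=-\int fL\varphi-\kappa^{2s}b\int\varphi\le CSr^{-\alpha}.\qquad∎
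$$

We will use (b) in the following form. If $x$ satisfies (2) for $\mu=\mu_t$ and $(x,R,S)$ is admissible with $S\ge\Gamma$, then

$$
|y-x|\ge c\,(\Gamma/S)^{1/\beta}R\qquad\text{for all }y\in X_t. \tag{8}
$$

Such bounds apply to every pair of nodes of a later set $X_T$. Indeed, of any two nodes in $X_T$, one was already present when the other was last inserted.

## Appendix B: Proofs for the torus

For $a>0$, let $R(x,a)$ be the largest $R\in\{1,\frac12,\frac14,\dots\}$ with $m(x,R)\le a$. It exists because $m(x,R)\to0$ as $R\to0$. Doubling gives $m(x,2R)\le Cm(x,R)$ and $m(x,1)\ge c$. Hence

$$
c\min\{a,1\}\le m\big(x,R(x,a)\big)\le a. \tag{9}
$$

### B.1 Proof of Proposition 4.2

If $\Gamma=0$, then $U_\mu=0$ by (1). Otherwise $\|U_\mu\|_\infty\le2S_0$ by (6), so it suffices to prove $S_0\le C\Gamma$.

Suppose $S_0>\Gamma$. Since $f\ge-\Gamma$, there is a point $x$ with $f(x)=S_0$. Let $R=R(x,S_0^2/\Gamma)$. The triple $(x,R,S_0)$ is admissible, and $S_0^2/\Gamma\le C$ by (6). Using (9), doubling, and Lemma A.2(c) with $\omega=1$, we get
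$$
S_0^2/\Gamma\le C\,m(x,R)\le C\,m(x,c_0R)\le CS_0 .
$$
Hence $S_0\le C\Gamma$. ∎

### B.2 Proof of Theorem 4.1

Fix $T$ with $|X_T|\ge2$, and let $0<\gamma\le\min_{t<T}\Gamma(\mu_t)$. We prove

$$
|X_T|\le C\gamma^{-d/(2s)}. \tag{10}
$$

Write $R_x=R(x,\gamma)$. If $x$ is inserted at a step $t<T$, then $(x,R_x,S_0)$ is admissible for $\mu_t$, because $\Gamma\,m(x,R_x)\le\Gamma^2\le S_0^2$. By (8) and $S_0\le C\Gamma$, there is a constant $c_1\in(0,1/2]$ such that
$$
|x-y|\ge c_1R_x\qquad\text{for all }y\in X_t .
$$
This holds for every periodic copy of $y$.

We also have $|x-y|\ge c_1R_y/4$. Otherwise $R_x<R_y/4$ and $|x-y|<R_y/8$, so $B(x,2R_x)\subset B(y,R_y)$. This gives $m(x,2R_x)\le m(y,R_y)\le\gamma$, contradicting the maximality of $R_x$.

The balls $B_x=B(x,c_1R_x/8)$, for $x\in X_T$, are therefore disjoint in the torus. By (9) and doubling, $\pi(B_x)R_x^\alpha\ge c\gamma$. Since $d+\alpha=2s$, Hölder's inequality gives
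$$
|X_T|\,(c\gamma)^{\frac d{2s}}\le\sum_{x\in X_T}\pi(B_x)^{\frac d{2s}}\,(R_x^d)^{\frac\alpha{2s}}
\le\Big(\sum_x\pi(B_x)\Big)^{\frac d{2s}}\Big(\sum_xR_x^d\Big)^{\frac\alpha{2s}}\le C .
$$
This proves (10).

For (a), take $\gamma=E(\mu_T)$, which is allowed by (1) and the monotonicity of $E$. The cases $E(\mu_T)=0$ and $|X_T|=1$ are immediate.

For (b), there is nothing to prove if the run stops by time $n$. Otherwise take $T=n+1$ and $\gamma=\min_{t\le n}\Gamma(\mu_t)$, and apply Proposition 4.2 to the minimizing iterate. ∎

## Appendix C: Proof of Theorem 5.1

We keep the notation of Appendix A. In C.1 and C.2 we assume $\Gamma\le\Gamma_0$, where $\Gamma_0$ is a sufficiently small constant. Set $\Lambda=\log(1/\Gamma)$ and $\rho=\Lambda^{-A-1}$. By (3), the set $\{p\ge\Gamma\}$ lies in $B(0,C\Lambda)$, and

$$
p(x)\ge\Gamma,\quad |y-x|\le10\rho\qquad\Longrightarrow\qquad \tfrac12\le p(y)/p(x)\le2. \tag{11}
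$$

### C.1 A global bound with logarithmic loss

**Lemma C.1.** $S_0\le\Lambda^C\,\Gamma$.

*Proof.* In this proof, $\lesssim$ hides a factor $\Lambda^C$. Put
$$
q=\Gamma/S_0\le1,\qquad P=S_0\,q^{-1/2},\qquad \varepsilon=q^{\beta/(4s)}\ge q^{1/2}.
$$
By (6), $\Gamma\le P\le C\Gamma^{1/4}$. Moreover $\Gamma P=q^{1/2}S_0^2\le S_0^2$. The set $\{p\ge P\}$ is nonempty for small $\Gamma_0$. Let $D(x)$ be the distance from $x$ to this set.

*Step 1: $f$ is small where the density is large.* Suppose $D(x)\le7\rho$, and let $z$ be a nearest point of $\{p\ge P\}$. By (11), $m(x,r)$ is comparable to $p(z)r^{2s}$ for $r\le\rho$. For $R=\rho\,(P/p(z))^{1/(2s)}$ we get $m(x,R)\le C\rho^{2s}P\le P$, so $(x,R,S_0)$ is admissible.

If $f(x)=\omega S_0>0$, Lemma A.2(c) gives $\omega^{2s/\beta}\rho^{2s}P\le CS_0$. Thus $\omega\lesssim\varepsilon$. Since also $f\ge-qS_0$,

$$
|f|\lesssim\varepsilon S_0\qquad\text{on }\{D\le7\rho\}. \tag{12}
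$$

*Step 2: the interaction with the tails.* By mollifying indicator functions, choose cutoffs $\zeta$ and $\eta$ such that:

- $\zeta=1$ on $\{D\le3\rho\}$ and $\zeta=0$ on $\{D\ge4\rho\}$;
- $\eta=1$ on $\{2\rho\le D\le5\rho\}$, and $\eta$ is supported in $\{\rho\le D\le6\rho\}$.

Their supports lie in $B(0,C\Lambda)$, and their derivatives of each fixed order are $\lesssim1$. In particular $N(\zeta)\lesssim1$.

Let $v=\eta f$. If $D(x)\ge\rho$, then $p<P$ on $B(x,\rho)$, so $(x,\rho,S_0)$ is admissible. Cover $\operatorname{supp}\eta$ by $\lesssim1$ balls of radius $\rho/4$ centered in it. Lemma A.2(a) and a partition of unity give $\|v\|_s\lesssim S_0$. By (12), $\|v\|_0\lesssim\varepsilon S_0$.

Write $\zeta f=\zeta v+f_{\rm in}$ and $(1-\zeta)f=(1-\zeta)v+f_{\rm out}$. Here $f_{\rm in}$ is supported in $\{D\le2\rho\}$ and $f_{\rm out}$ in $\{D\ge5\rho\}$. Then
$$
I:=\langle L((1-\zeta)f),\zeta f\rangle
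=\langle L((1-\zeta)v),\zeta v\rangle+\langle L((1-\zeta)v),f_{\rm in}\rangle+\langle Lf_{\rm out},\zeta f\rangle .
$$
Since $\zeta(1-\zeta)\ge0$, Lemma A.1 bounds the first term below by $-\Lambda^C\varepsilon^\tau S_0^2$. In each of the other two terms, the supports are at least $\rho$ apart. By (4) and (12), these terms are $\lesssim\varepsilon S_0^2$ in absolute value. Hence $-I\lesssim\varepsilon^\tau S_0^2$.

*Step 3: $f$ is small in the tails.* Let
$$
g=U_\mu-\zeta f=b+(1-\zeta)f\in H^s .
$$
The measure $\mu-\pi$ has total mass zero. By (5) and (3),
$$
\int g\,d(\mu-\pi)=\int(1-\zeta)f\,d(\mu-\pi)\le\Gamma\int\min\{p,P\}\lesssim\Gamma P=q^{1/2}S_0^2 .
$$
Since $LU_\mu=\mu-\pi$, it follows that
$$
\langle Lg,g\rangle=\int g\,d(\mu-\pi)-I-\kappa^{2s}b\int\zeta f\ \lesssim\ \varepsilon^\tau S_0^2 .
$$
As $\kappa>0$, Sobolev embedding gives $\|g\|_\infty\lesssim\varepsilon^{\tau/2}S_0$. The function $g$ equals $b$ on the nonempty set $\{p\ge P\}$, so $\|(1-\zeta)f\|_\infty\le2\|g\|_\infty$.

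Together with (12), this gives $S_0\lesssim\varepsilon^{\tau/2}S_0$. Therefore $q\ge\Lambda^{-C}$. ∎

### C.2 Removing the logarithm in the bulk

Fix a constant $c_2\in(0,1]$ with $2|B(0,1)|\,c_2^{2s}\le1$.

**Lemma C.2.** *Suppose $p(x)\ge\Gamma^{1/2}$, $\Gamma\le S\le\Gamma^{7/8}$, and $|f|\le S$ on $B(x,\rho)$. Let*
$$
R=c_2\Big(\frac{S^2}{\Gamma p(x)}\Big)^{1/(2s)}.
$$
*Then $R\le\rho$ and $(x,R,S)$ is admissible.*

*Proof.* We have $R\le\Gamma^{1/(8s)}$. By Lemma C.1, this is at most $\rho\Gamma/S_0$ when $\Gamma_0$ is small. Hence $R\le\rho$ and $RS_0\le S$. For $|y-x|\ge\rho$, it also follows that $|f(y)|\le S_0\le S|y-x|/R$. Finally, (11) gives $m(x,R)\le2|B(0,1)|\,p(x)R^{2s}\le S^2/\Gamma$. ∎

**Lemma C.3.** *Let $w=1+\Gamma^{1/4}/p$. Then $|f|\le C\,\Gamma w$ on $\mathbb R^d$.*

*Proof.* The function $|f|/w$ vanishes at infinity, so it attains its maximum at some point $x$. Suppose this maximum exceeds $\Gamma$. Then $f(x)>\Gamma$, and $w(x)\le S_0/\Gamma\le\Lambda^C$. The latter implies $p(x)\ge\Gamma^{1/2}$.

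By (11), $w\le2w(x)$ on $B(x,\rho)$. Thus $|f|\le S:=2f(x)$ on this ball, and $S\le\Gamma^{7/8}$ by Lemma C.1. Take $R$ from Lemma C.2. Lemma A.2(c) with $\omega=1/2$, together with (11), gives
$$
S^2/\Gamma\le C\,p(x)R^{2s}\le CS .
$$
Hence $f(x)\le C\Gamma$, which proves the claim because $w\ge1$. ∎

### C.3 Separation and location of the nodes

Define
$$
r(x,\gamma)=\Big(\frac{\gamma}{p(x)+\gamma^{1/8}}\Big)^{1/(2s)}\le\gamma^{7/(16s)} .
$$
This function is increasing in $\gamma$. We claim that a node $x$ inserted at step $t$ satisfies, with $\Gamma=\Gamma(\mu_t)$,

$$
|y-x|\ge c\,r(x,\Gamma)\qquad\text{for all }y\in X_t. \tag{13}
$$

There are three cases.

1. Suppose $\Gamma>\Gamma_0$. All potentials are uniformly bounded in $H^s$, and hence in $C^\beta$. Condition (2) gives $|y-x|\ge c$, which suffices by (1).
2. Suppose $\Gamma\le\Gamma_0$ and $p(x)\ge\Gamma^{1/4}$. By (11) and Lemma C.3, $|f|\le C\Gamma$ on $B(x,\rho)$. Lemma C.2 with $S=C\Gamma$, followed by (8), gives $|y-x|\ge c\,(\Gamma/p(x))^{1/(2s)}$.
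3. Suppose $\Gamma\le\Gamma_0$ and $p(x)<\Gamma^{1/4}$. By (11), $p\le2\Gamma^{1/4}$ on $B(x,\rho)$. Thus $(x,R,S_0)$ is admissible for $R=c_2\Gamma^{3/(8s)}\le\rho$. By (8) and Lemma C.1, $|y-x|\ge\Lambda^{-C}\Gamma^{3/(8s)}\ge c\,\Gamma^{7/(16s)}$.

Next we locate $x$. The Matérn kernel is positive and decays exponentially. With (3), this gives $U(y)\ge-Ce^{-c|y|}$ for $U=U_{\mu_t}$. Since $x$ minimizes $U$, we also have $U(y)\ge-Ce^{-c|x|}$ for all $y$. The negative part of $U$ is therefore at most $Ce^{-c|x|/2}e^{-c|y|/2}$. As $\int U=0$, we obtain
$$
\|U\|_{L^1}\le Ce^{-c|x|/2}.
$$
On the other hand, the uniform $C^\beta$ bound and (1) give
$$
\|U\|_{L^1}\ge c\|U\|_\infty^{1+d/\beta}\ge c\,E(\mu_t)^{1+d/\beta}.
$$
Hence

$$
|x|\le C\log\big(e+1/E(\mu_t)\big). \tag{14}
$$

### C.4 Counting the nodes

Fix $T$ with $E=E(\mu_T)>0$. For $t<T$ we have $E\le E(\mu_t)\le\Gamma(\mu_t)$. By (14), all nodes of $X_T$, except possibly the initial one, lie in a ball $\mathcal B$ of radius $C\log(e+1/E)$ about the origin. By (13), any two nodes are at distance at least $c\,r(x,E)$, where $x$ is the one inserted later.

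If $E$ exceeds a fixed constant, these facts give $|X_T|\le C$, and the theorem follows from (1).

Otherwise, (3) shows that $p$ varies by at most a factor of two over distances $2E^{7/(16s)}$ within $2\mathcal B$. The same then holds for $r(\cdot,E)$. After decreasing $c$, the balls $B(x,c\,r(x,E))$ around the inserted nodes are disjoint and lie in $2\mathcal B$. Each contributes at least a constant to the integral of $r(\cdot,E)^{-d}$. Therefore
$$
|X_T|-1\le C\int_{2\mathcal B}r(y,E)^{-d}\,dy
\le CE^{-\frac d{2s}}\Big(\int p^{\frac d{2s}}+E^{\frac d{16s}}\,|2\mathcal B|\Big)\le CE^{-\frac d{2s}} .
$$
The integral of $p^{d/(2s)}$ is finite by (3). Rearranging gives $\sqrt E\le C|X_T|^{-s/d}$. ∎

## Appendix D: Proofs for smooth kernels

### D.1 Proof of Theorem 6.1

Suppose $\mathrm{MMD}(\mu_T,\pi)>8e_M/\theta$. We show that $|X_T|\le CM^{d(d+1)}$.

Let $x$ be inserted at a step $t<T$. Write $\Gamma=\Gamma(\mu_t)$ and $F=U_{\mu_t}-\min U_{\mu_t}\ge0$. Condition (2) gives $F(x)\le\Gamma$. Also,
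$$
\int F\,d\pi=\int F\,d\mu_t-E(\mu_t)\le\Gamma .
$$
The uniform distance from $F$ to $\mathcal P_M$ is at most
$$
e_M\sqrt{E(\mu_t)}\le\theta E(\mu_t)/8\le\theta\Gamma/8 .
$$
After adding a constant to a best approximation, we obtain $Q\in\mathcal P_M$ with
$$
F\le Q\le F+\theta\Gamma/4 .
$$
In particular $Q\ge0$. The lower bound on the density gives $\int_\Omega Q\le C\Gamma$.

The Legendre reproducing kernel of $\mathcal P_M$ is bounded by $((M+1)^2/2)^d$. Hence $\|Q\|_\infty\le CM^{2d}\Gamma$. Consider the nonnegative trigonometric polynomial
$$
\tilde Q(\phi)=Q(\cos\phi_1,\dots,\cos\phi_d).
$$
By Bernstein's inequality, its Hessian has norm at most $H=CM^{2d+2}\Gamma$. Taylor's formula and nonnegativity give Glaeser's inequality $|\nabla\tilde Q|^2\le2H\tilde Q$. Thus $\tilde Q^{1/2}$ is Lipschitz with constant $CM^{d+1}\sqrt\Gamma$.

For $y\in X_t$, condition (2) gives $Q(y)-Q(x)\ge3\theta\Gamma/4$, while $Q(x)\le2\Gamma$. It follows that
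$$
\sqrt{Q(y)}-\sqrt{Q(x)}\ge c\sqrt\Gamma .
$$
The coordinatewise arccosines of $x$ and $y$ are therefore at least $cM^{-d-1}$ apart. This applies to every pair of nodes of $X_T$. The cube $[0,\pi]^d$ contains at most $CM^{d(d+1)}$ points with this separation. ∎

### D.2 Proof of Corollary 6.2

Let $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$. By the reproducing property, the $j$-th derivative in a unit direction of a function with $\|g\|_{\mathcal H}\le1$ is bounded by
$$
\sigma^{-j}\sqrt{(2j-1)!!}\le\sigma^{-j}\sqrt{2^jj!}.
$$
Taylor expansion at the origin gives
$$
e_M\le\frac{(2d/\sigma^2)^{(M+1)/2}}{\sqrt{(M+1)!}}\le Ce^{-cM\log M}.
$$
Apply Theorem 6.1 with $M=\lfloor c\,n^{1/(d^2+d)}\rfloor$. Bounded values of $n$ are covered by (1). ∎

## Appendix E: Proof of Proposition 3.1

Divide the cube into between $2n$ and $Cn$ equal subcubes. Their side $h$ is comparable to $n^{-1/d}$. At least half of them contain no node in their interior. Place a rescaled copy of a fixed nonzero cutoff inside each such subcube, and let $g$ be the sum.

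Then $\int g\,d\mu=0$ and $\int g\,d\pi\ge c$. The supports are disjoint, so $\|g\|_{H^j}\le C_jh^{-j}$ for every integer $j\ge0$. Interpolation gives $\|g\|_{\mathcal H}\le Ch^{-s}$. When $\kappa=0$, we first subtract the mean of $g$, which does not change $\int g\,d(\mu-\pi)$. Hence
$$
\mathrm{MMD}(\mu,\pi)\ge c\,h^s\ge c\,n^{-s/d}.\qquad∎
$$
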